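# A Characterization of the Kernels for Which M-Monotonicity Is Maximal Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone operator $T$ is called $M$-monotone if $M+cT$ is onto for every $c>0$. The maps $M:X\to X^*$ on a real Banach space for which this property is equivalent to maximal monotonicity are determined, with no prior assumption on $M$. The equivalence holds exactly when $X$ is reflexive and $M$ is hemicontinuous, strictly monotone, coercive along each ray, and satisfies a positivity condition along weakly null directions. In finite dimensions these conditions mean continuity, strict monotonicity, and coercivity. In infinite dimensions neither coercivity nor finiteness of the Fitzpatrick function is necessary in general. The kernels whose resolvents are all continuous are also characterized, as are, in Hilbert space, those whose resolvents are all Lipschitz. As an application, if a nonexpansive map on a Hilbert space has a fixed point after composition with every rigid motion, then it has one after composition with every nonexpansive map.

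## 1. Introduction

By the theorems of Minty [1] and Rockafellar [2], a monotone operator $T$ on a suitably normed reflexive space is maximal exactly when $J+T$ is onto, where $J$ is the duality map. Many resolvent methods replace $J$ by another map $M$, called the kernel. Fang and Huang [3] did this for variational inclusions. Sun, Zhang, and Zhang [4] did it for variational inequalities on the space $S^n$ of symmetric matrices, and called $T$ $M$-monotone when it is monotone and every $M+cT$, $c>0$, is onto. They gave conditions under which each of the two properties implies the other [4, Propositions 3.4 and 3.6], and a matrix polynomial kernel for which the properties differ [4, Example 3.5]. We ask for exactly which kernels they coincide.

The main part of the question is to decide when $M+T$ is onto for every maximal monotone $T$. For a monotone hemicontinuous $M$ on a reflexive space, the classical sufficient condition is coercivity [5]. The range theorem of Brézis and Haraux [6] gives another. The most general one known to us is that of Martínez-Legaz [7], who assumes that the Fitzpatrick function of $M$ is finite everywhere. Exact criteria are available for a single operator [8] or a fixed pair [9]. Converse theorems covering whole families of constraint sets are known for linear variational inequalities on bounded sets [10] and for convex minimization [11].

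Here we obtain a necessary and sufficient condition on a maximal monotone $M$ alone, and use it to answer the question for arbitrary maps. The condition is strictly weaker than that of [7]. In reflexive spaces it can be tested with normal cones, and, for everywhere defined kernels on Hilbert space, with bounded skew linear operators. The finite-dimensional case is elementary; the substance lies in infinite dimensions.

The sufficiency proof normalizes a divergent sequence of approximate solutions, as in the recession method [12, 13]. That method usually relies on a compactness hypothesis for the normalized sequence. We show instead that the maximality of both operators forces an orthogonality relation between weak limits.

Section 2 fixes the notation and lists the results we quote. Section 3 proves the surjectivity criterion. Section 4 characterizes the kernels and the regularity of their resolvents. Section 5 treats $S^n$, gives two examples, and derives the fixed point theorem.

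## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$; a Hilbert space is identified with its dual. Weak convergence is written $\rightharpoonup$. An operator $T:X\to2^{X^*}$ is identified with its graph, and $D(T)$ is its domain. It is *monotone* if $\langle u-w,x-y\rangle\ge0$ for all $(x,u),(y,w)\in T$, and *maximal monotone* if in addition it has no proper monotone extension. Every monotone operator has a maximal monotone extension.

The normal cone $N_C$ of a nonempty closed convex set $C$ is maximal monotone. The problem $VI(C,M-v)$ is the inclusion $v\in Mx+N_C(x)$.

A map $M:X\to X^*$ is *strictly monotone* if $\langle Mx-My,x-y\rangle>0$ for $x\ne y$, and *strongly monotone* if this quantity is at least $\alpha\|x-y\|^2$ for some fixed $\alpha>0$. It is *hemicontinuous* if every function $t\mapsto\langle M(x+ty),z\rangle$ is continuous, and *coercive* if $\langle Mx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. A bounded linear operator $K$ on a Hilbert space is *skew* if $K^*=-K$.

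*Definition 2.1.* Let $M:X\to X^*$ be any map. A monotone operator $T$ is *$M$-monotone* if $M+cT$ is onto for every $c>0$. We call $M$ a *Minty kernel* if the $M$-monotone operators are precisely the maximal monotone ones. The *resolvent* of $T$ is $J_T^M=(M+T)^{-1}$.

The kernel in [4] is written $x\mapsto M(Ax,Bx)$. Only this composite enters the definition, so we denote it by one letter.

*Definition 2.2.* For a monotone operator $M$ with $D(M)=X$, consider the following conditions.

**(R)** For every $a\ne0$, $\ \sup\{\langle u,a\rangle:\ t>0,\ u\in M(ta)\}=+\infty$.

**(W)** There is no sequence $(x_k,u_k)\in M$ such that

$$\|x_k\|\to\infty,\qquad \frac{x_k}{\|x_k\|}\rightharpoonup0,\qquad \frac{\langle u_k,x_k\rangle}{\|x_k\|}\to0. \tag{2.1}$$

Condition (R) asks for coercivity on each ray separately. Along weakly null directions, (W) asks only that the last quotient stay away from zero, not that it diverge.

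We use the following standard results.

**(F1)** A monotone operator is bounded on a neighborhood of each interior point of its domain [8], [14, Theorem 2.28]. In particular, if $X$ is reflexive and $A$ is monotone and onto, then $A^{-1}$ is locally bounded.

**(F2)** A monotone map $M:X\to X^*$ is maximal if and only if it is hemicontinuous. It is then norm-to-weak* continuous; see [14, 15].

**(F3)** Let $X$ be reflexive and let $A,B$ be maximal monotone. If $D(A)=X$, then $A+B$ is maximal monotone. After an equivalent renorming, the duality map $J$ is single-valued and $B+\varepsilon J$ is onto for every $\varepsilon>0$ [2]. Here $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$.

**(F4)** A weakly null sequence of unit vectors has a subsequence $(a_k)$ admitting a bounded sequence $f_j\in X^*$ with $\langle f_j,a_k\rangle=\delta_{jk}$. This follows from the Bessaga–Pełczyński selection principle [16].

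**(F5)** If $X$ is not reflexive, there are bounded sequences $y_k\in X$ and $f_j\in X^*$ with $\langle f_j,y_k\rangle=1$ for $j\le k$ and $\langle f_j,y_k\rangle=0$ for $j>k$. This is a theorem of James; see [16, Section 1.13].

## 3. Surjectivity of M + T

For a sequence $(x_k,u_k)\in X\times X^*$ with $x_k\ne0$, we always write

$$t_k=\|x_k\|,\qquad a_k=\frac{x_k}{t_k},\qquad b_k=\frac{u_k}{t_k},\qquad \gamma_k=\langle u_k,a_k\rangle. \tag{3.1}$$

**Lemma 3.1.** *Let $M$ be monotone with $D(M)=X$. Let $(x_k,u_k)\in M$ satisfy $\inf_k t_k>0$ and $\sup_k\langle u_k,x_k-y_0\rangle/t_k<\infty$ for some $y_0\in X$. Then $(b_k)$ and $(\gamma_k)$ are bounded.*

*If, in addition, $t_k\to\infty$, $a_k\rightharpoonup a$, $b_k\rightharpoonup b$, and $\gamma_k\to\gamma$, then*

$$\langle u,a\rangle+\langle b,y\rangle\le\gamma,\qquad\forall (y,u)\in M. \tag{3.2}$$

*In that case $a=0$ implies $b=0$.*

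*Proof.* By (F1), $M$ is bounded by some $L$ on a closed ball of radius $\rho>0$ about $y_0$. Monotonicity between $x_k$ and $y_0+h$, with $\|h\|\le\rho$, gives

$$\langle u_k,h\rangle\le\langle u_k,x_k-y_0\rangle+L(t_k+\|y_0\|+\rho).$$

Taking the supremum over $h$ shows that $(b_k)$ is bounded. The hypothesis then bounds $\gamma_k$ from above. For a lower bound, fix $u_0\in M(0)$ and note that $\gamma_k\ge\langle u_0,a_k\rangle$.

Dividing $\langle u_k-u,x_k-y\rangle\ge0$ by $t_k$ and passing to the limit gives (3.2). If $a=0$, then $b$ is bounded above on $D(M)=X$, so $b=0$. □

**Lemma 3.2.** *Let $A$ be maximal monotone and $(a,b)\in X\times X^*$. If $\ell(y,w)=\langle w,a\rangle+\langle b,y\rangle$ is bounded above on $A$, then $\langle b,a\rangle\le0$.*

*Proof.* Suppose that $\ell\le\gamma$ on $A$ and $\langle b,a\rangle>0$. Fix $(y_0,w_0)\in A$. For $t>0$ and $(y,w)\in A$,

$$\langle w_0+tb-w,\ y_0+ta-y\rangle\ge t\big(\ell(y_0,w_0)-\gamma\big)+t^2\langle b,a\rangle .$$

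The right side is independent of $(y,w)$ and is positive for large $t$. By maximality, $(y_0+ta,w_0+tb)\in A$ for all large $t$. The value of $\ell$ at this point is $\ell(y_0,w_0)+2t\langle b,a\rangle$, which is unbounded, a contradiction. □

The next lemma constructs the operators that detect a failure of (W).

**Lemma 3.3.** *Let $(x_k,u_k)\in X\times X^*$ satisfy $\inf_k t_k>0$, $a_k\rightharpoonup0$, $b_k\rightharpoonup0$, and $\gamma_k\to0$. After passage to a subsequence, the following hold.*

(a) *There are a closed convex set $C\ni0$ and $n_k\in N_C(x_k)$ with $\|u_k+n_k\|\to0$.*

(b) *If $X$ is a Hilbert space, there is a bounded skew operator $K$ with $\|u_k+Kx_k\|\to0$.*

*Proof.* By (F4), we may assume that $\langle f_j,a_k\rangle=\delta_{jk}$ and $\|f_j\|\le L$. Choosing a further subsequence inductively, we arrange that

$$|\gamma_k|\le2^{-k},\qquad |\langle u_j,a_k\rangle|\le2^{-k},\qquad |\langle b_k,x_j\rangle|\le2^{-k}\qquad(j<k). \tag{3.3}$$

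(a) Put

$$r_j=2^{1-j}f_j+\sum_{k>j}\langle u_j,a_k\rangle f_k,\qquad n_j=r_j-u_j.$$

Then $\|r_j\|\le3L2^{-j}$. Moreover,

$$\begin{aligned}
\langle n_j,x_j\rangle&=t_j(2^{1-j}-\gamma_j)\ge2^{-j}t_j,\\
\langle n_j,x_i\rangle&=-t_j\langle b_j,x_i\rangle\le2^{-j}t_j &&(i<j),\\
\langle n_j,x_k\rangle&=0 &&(k>j).
\end{aligned}$$

Let $C$ be the closed convex hull of $\{0,x_1,x_2,\dots\}$. The functional $n_j$ attains its maximum over $C$ at $x_j$, so $n_j\in N_C(x_j)$.

(b) In choosing the subsequence, we also require $|\langle a_j,a_k\rangle|\le4^{-k}$ and $|\langle b_j,b_k\rangle|\le4^{-k}$ for $j<k$. In each row of either Gram matrix, the absolute values of the off-diagonal entries then sum to less than $1/2$. Hence there is a constant $\kappa$ such that, for all finite sums,

$$\Big\|\sum\alpha_ka_k\Big\|^2\ge\frac12\sum\alpha_k^2,\qquad \Big\|\sum\alpha_kb_k\Big\|^2\le\kappa\sum\alpha_k^2. \tag{3.4}$$

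Put

$$r_j'=\gamma_jf_j+\sum_{k>j}\big(\langle u_j,a_k\rangle+\langle b_k,x_j\rangle\big)f_k,\qquad v_j=r'_j-u_j.$$

Again $\|r_j'\|\le3L2^{-j}$, and substitution gives

$$\langle v_j,x_j\rangle=0,\qquad \langle v_j,x_k\rangle=\langle u_k,x_j\rangle=-\langle v_k,x_j\rangle\quad(j<k). \tag{3.5}$$

Define a linear map by $Bx_j=v_j$, that is, $Ba_j=r_j'/t_j-b_j$. By (3.4) and $\sum\|r_j'\|/t_j<\infty$, it extends boundedly to the closed span $V$ of the $x_j$. By (3.5), $\langle By,y\rangle=0$ on $V$.

Let $P$ be the orthogonal projection onto $V$, and set

$$K=BP-(BP)^*(I-P).$$

Then $K+K^*=PBP+(PBP)^*=0$ and $K=B$ on $V$. Thus $u_j+Kx_j=r_j'\to0$. □

To exclude nonreflexive spaces, we transfer the skew operator of Gossez [17] to a James sequence. Related constructions appear in [18].

**Lemma 3.4.** *If $X$ is not reflexive and $\rho,L>0$, there is a maximal monotone $T$ such that $\|x\|\le\rho$ and $\|w\|>L$ for all $(x,w)\in T$.*

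*Proof.* Rescale the sequences in (F5) so that $\|y_k\|\le\rho$. The bounded sequences $g_j=f_j+f_{j+1}-f_1$ and $h_j=f_j-f_{j+1}$ satisfy

$$\langle g_j,y_k\rangle=\operatorname{sign}(k-j),\qquad \langle h_j,y_k\rangle=\delta_{jk}.$$

Let $C$ be the closed convex hull of the $y_k$, and fix $\lambda>2\rho L$. Since $\langle g_j-g_k,y_j-y_k\rangle=0$, the set

$$\{(y_j,\ n-\lambda g_j):\ j\ge1,\ n\in N_C(y_j)\}$$

is monotone. Let $T$ be a maximal monotone extension, and take $(x,w)\in T$. Then

$$\langle w+\lambda g_j-n,\ x-y_j\rangle\ge0,\qquad\forall j,\ \forall n\in N_C(y_j). \tag{3.6}$$

As $N_C(y_j)$ is a cone, $\langle n,x\rangle\le\langle n,y_j\rangle$ for all such $n$.

Given $\phi\in X^*$ and $\varepsilon>0$, put $\sigma=\sup_k\langle\phi,y_k\rangle$ and choose $j$ with $\langle\phi,y_j\rangle\ge\sigma-\varepsilon$. Then $\phi+\varepsilon h_j\in N_C(y_j)$, so $\langle\phi+\varepsilon h_j,x\rangle\le\sigma+\varepsilon$. Letting $\varepsilon\to0$ gives $\langle\phi,x\rangle\le\sigma$. By separation, $x\in C$, and hence $\|x\|\le\rho$.

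We have $\langle g_j,z\rangle\to-1$ for every finite convex combination $z$ of the $y_k$. Since $(g_j)$ is bounded, this holds throughout $C$. Taking $n=0$ in (3.6) gives $0\le2\rho\|w\|+\lambda\langle g_j,x\rangle$. In the limit, $\|w\|\ge\lambda/(2\rho)>L$. □

**Theorem 3.5.** *For a maximal monotone operator $M$ on a real Banach space $X$, the following are equivalent.*

(a) *$M+T$ is onto for every maximal monotone $T$.*

(b) *$X$ is reflexive, and $M+N_C$ is onto for every nonempty closed convex $C$.*

(c) *$X$ is reflexive, $D(M)=X$, and* (R) *and* (W) *hold.*

*If $X$ is a Hilbert space, they are also equivalent to:*

(d) *$D(M)=X$, and $M+K$ is onto for every bounded skew operator $K$.*

*Proof.* (a)⇒(b). Taking $T=N_{\{x\}}$ shows that every $x$ belongs to $D(M)$. By (F1), $M$ is bounded by some $L$ on a ball $\|x\|\le\rho$. If $X$ were not reflexive, Lemma 3.4 would give a maximal monotone $T$ for which $M+T$ omits $0$. The rest of (b) is a special case of (a). In Hilbert space, (a) gives (d) in the same way.

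(b)⇒(c). Singletons again give $D(M)=X$. Taking $C=\mathbb Ra$ shows that $\langle u,a\rangle$ takes every real value as $t\in\mathbb R$ and $u\in M(ta)$ vary. These values are nondecreasing in $t$, so (R) holds.

Suppose that a sequence satisfies (2.1). By Lemma 3.1 and reflexivity, a subsequence has $b_k\rightharpoonup0$. Lemma 3.3(a) gives a set $C$ and elements of $(M+N_C)(x_k)$ tending to zero, although $\|x_k\|\to\infty$. Since $M+N_C$ is onto, this contradicts (F1).

(c)⇒(a). The conditions are unaffected by equivalent renorming, so we use the norm in (F3). Let $T$ be maximal monotone. Since $T$ can be replaced by $T-v$, it suffices to find a zero of $M+T$. This sum is maximal monotone, and there are $(x_k,u_k)\in M$ and $(x_k,w_k)\in T$ with

$$u_k+w_k+\frac1kJx_k=0.$$

If $(x_k)$ has a bounded subsequence, then along a further subsequence $x_k\rightharpoonup x$ and $\|u_k+w_k\|\to0$. Maximality gives $0\in(M+T)(x)$.

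Suppose instead that $t_k\to\infty$. For each $(y,w)\in T$ and all large $k$, monotonicity of $T$ gives

$$\langle u_k+w,x_k-y\rangle\le-\frac1k\langle Jx_k,x_k-y\rangle\le-\frac{t_k}k\big(t_k-\|y\|\big)\le0. \tag{3.7}$$

Lemma 3.1 therefore applies with any $y_0\in D(T)$. Along a subsequence, $a_k\rightharpoonup a$, $b_k\rightharpoonup b$, and $\gamma_k\to\gamma$, and (3.2) holds. Dividing (3.7) by $t_k$ and passing to the limit, we also obtain

$$\langle w,a\rangle-\langle b,y\rangle\le-\gamma,\qquad\forall(y,w)\in T. \tag{3.8}$$

Apply Lemma 3.2 to $M$ with the pair $(a,b)$, and to $T$ with the pair $(a,-b)$. The two conclusions together give

$$\langle b,a\rangle=0.$$

Putting $y=ta$ in (3.2) now gives $\langle u,a\rangle\le\gamma$ for all $t>0$ and $u\in M(ta)$. By (R), $a=0$, and then $b=0$ by Lemma 3.1. Inequalities (3.2) and (3.8) force $\gamma=0$. Thus the subsequence satisfies (2.1), contrary to (W).

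(d)⇒(c). Condition (W) follows as in (b)⇒(c), using Lemma 3.3(b). Suppose that (R) fails for a unit vector $a$. Take $x_k=ka$ and $u_k\in M(x_k)$. Along a subsequence, Lemma 3.1 gives (3.2), with $\langle b,a\rangle=\lim\gamma_k/k=0$. The skew operator $Ky=\langle b,y\rangle a-\langle a,y\rangle b$ then satisfies $\langle u+Ky,a\rangle\le\gamma$ for all $(y,u)\in M$. Hence $M+K$ is not onto, contrary to (d). □

## 4. Minty kernels and their resolvents

In this section $M:X\to X^*$ is an arbitrary map. Neither monotonicity nor continuity is assumed.

**Theorem 4.1.** *The following are equivalent.*

(i) *$M$ is a Minty kernel.*

(ii) *For every maximal monotone $T$, the resolvent $J_T^M$ is single-valued and defined on all of $X^*$.*

(iii) *$X$ is reflexive, and $VI(C,M-v)$ has exactly one solution for every nonempty closed convex $C$ and every $v\in X^*$.*

(iv) *$X$ is reflexive, and $M$ is hemicontinuous, strictly monotone, and satisfies* (R) *and* (W).

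*If $X$ is a Hilbert space, they are also equivalent to:*

(v) *$M$ is strictly monotone, and $M+K$ is onto for every bounded skew operator $K$.*

*Proof.* Suppose first that $M$ is not strictly monotone. Choose $x_0\ne x_1$ such that $d=Mx_0-Mx_1$ satisfies $\langle d,x_0-x_1\rangle\le0$. For the segment $C=[x_0,x_1]$ we have $d\in N_C(x_1)$. Both endpoints solve $VI(C,M-Mx_0)$, so (ii) and (iii) fail.

Condition (i) fails as well. Let $T$ be the graph of $N_C$ with the point $(x_0,0)$ removed. For every $c>0$, the operators $M+cT$ and $M+cN_C$ have the same range, because

$$Mx_0=Mx_1+c\,(d/c),\qquad (x_1,d/c)\in T.$$

So $T$ is $M$-monotone exactly when $N_C$ is, although only $N_C$ is maximal.

Thus each of (i), (ii), (iii), and (v) implies that $M$ is strictly monotone. Each also implies that $M$ is onto. These two properties make $M$ maximal. Indeed, suppose that $\langle u-Mz,x-z\rangle\ge0$ for all $z$, and write $u=My$. Taking $z=(x+y)/2$ gives $\langle My-Mz,y-z\rangle\le0$. Hence $y=z=x$ and $u=Mx$. Now (F2) and Theorem 3.5 give (iv).

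Conversely, assume (iv). By (F2) and Theorem 3.5, $M+T$ is onto for every maximal monotone $T$. Strict monotonicity makes its inverse single-valued. This proves (ii), (iii), and (v), and shows that every maximal monotone operator is $M$-monotone.

Finally, let $T$ be $M$-monotone, and let $\overline T$ be a maximal monotone extension. Given $(x,w)\in\overline T$, choose $(y,w')\in T$ with $My+w'=Mx+w$. By (ii) for $\overline T$, we have $y=x$, and so $w'=w$. Hence $T=\overline T$, which proves (i). □

Norm continuity of the resolvents is governed by Browder's condition (see [15]):

**(S)** If $x_k\rightharpoonup x$ and $\langle Mx_k-Mx,x_k-x\rangle\to0$, then $\|x_k-x\|\to0$.

Its use to obtain strong convergence is classical. We show that it is also necessary, and that it leaves (R) as the only growth condition.

**Theorem 4.2.** *The resolvent $J_T^M$ is everywhere defined, single-valued, and norm continuous for every maximal monotone $T$ if and only if $X$ is reflexive and $M$ is hemicontinuous, strictly monotone, and satisfies* (R) *and* (S).

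*Proof.* Assume the stated conditions. A sequence satisfying (2.1) would give, for large $k$,

$$0\le\langle Ma_k-M0,a_k\rangle\le\langle Mx_k-M0,a_k\rangle\to0.$$

By (S), the unit vectors $a_k$ would tend to zero in norm. So (W) holds, and Theorem 4.1 applies.

Let $v_k\to v$, $x_k=J_T^Mv_k$, and $x=J_T^Mv$. By (F1), $(x_k)$ is bounded. Since $M+T$ is maximal, each weak cluster point equals $x$. Moreover,

$$0\le\langle Mx_k-Mx,x_k-x\rangle\le\langle v_k-v,x_k-x\rangle\to0.$$

Condition (S) gives $x_k\to x$.

For the converse, only (S) remains to be proved, by Theorem 4.1. Suppose it fails. After translating the graph of $M$ and passing to a subsequence, we have

$$M0=0,\qquad x_k\rightharpoonup0,\qquad \inf_k\|x_k\|>0,\qquad \langle Mx_k,x_k\rangle\to0.$$

By Lemma 3.1, $u_k=Mx_k$ is bounded, so we may assume $u_k\rightharpoonup u$. Passing to the limit in $\langle u_k-My,x_k-y\rangle\ge0$ gives $\langle u-My,-y\rangle\ge0$ for all $y$. By maximality, $u=M0=0$.

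Lemma 3.3(a) now gives, along a subsequence, a closed convex set $C\ni0$ and $r_k\to0$ with $J^M_{N_C}r_k=x_k$. Since $J^M_{N_C}0=0$, this resolvent is discontinuous. □

The last result of this section is a converse to [4, Theorem 3.9]. The Lipschitz constant is allowed to depend on $T$.

**Theorem 4.3.** *Let $X$ be a Hilbert space. The resolvent $J_T^M$ is everywhere defined, single-valued, and Lipschitz for every maximal monotone $T$ if and only if $M$ is hemicontinuous and strongly monotone.*

*Proof.* A hemicontinuous $\alpha$-strongly monotone map satisfies Theorem 4.1(iv), and the usual estimate gives the Lipschitz constant $1/\alpha$.

For the converse, $M$ is hemicontinuous and strictly monotone by Theorem 4.1. Suppose it is not strongly monotone. For each $k$ there is a segment $\{y+ta:0\le t\le l\}$, with $\|a\|=1$, on which the increasing function $\psi(t)=\langle M(y+ta),a\rangle$ increases by less than $l/k$. Hence $\psi'$ exists and is less than $1/k$ on a set of positive measure.

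The restriction of $M$ to the segment is weakly continuous. It therefore has separable range and is strongly measurable, by Pettis' theorem. By Lusin's theorem, the segment contains a nonempty perfect set $E_k$ on which $\psi'<1/k$ and for which $M|_{E_k}$ is norm continuous.

Choose distinct points $x_k\in E_k$. Every infinite metric space has an infinite discrete subspace, so after passing to a subsequence we may assume that

$$\rho_k=\inf_{j\ne k}\|x_j-x_k\|>0.$$

Choose $x'_k\in E_k\setminus\{x_k\}$ so close to $x_k$ that $h_k=x_k'-x_k$ and $g_k=Mx'_k-Mx_k$ satisfy

$$\|h_k\|,\ \|g_k\|\le\frac{\rho_k}{10},\qquad 0<\theta_k:=\frac{\langle g_k,h_k\rangle}{\|h_k\|^2}<\frac1k.$$

Put $d_k=\theta_kh_k-g_k$. Then $\langle d_k,h_k\rangle=0$ and $\|d_k\|\le\|g_k\|$.

The set of all pairs $(x_k,x_k)$ and $(x_k',x_k+d_k)$ is monotone. For two pairs with the same index, the relevant product is zero. For indices $j\ne k$, it has the form $\langle z+p,z+p'\rangle$, where $z=x_j-x_k$ and $\|p\|,\|p'\|\le\|z\|/5$, so it is positive.

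Let $T$ be a maximal monotone extension, and put $v_k=Mx_k+x_k$. Then

$$J_T^Mv_k=x_k,\qquad J_T^M(v_k+\theta_kh_k)=x_k+h_k.$$

Since $\theta_k\to0$, the resolvent is not Lipschitz. □

## 5. Examples and an application to fixed points

We first return to the setting of [4].

**Corollary 5.1.** *A map $M:S^n\to S^n$ is a Minty kernel if and only if it is continuous, strictly monotone, and coercive. The same holds in every finite-dimensional space. In particular:*

(a) *a polynomial map is a Minty kernel exactly when it is strictly monotone;*

(b) *the matrix function $x\mapsto f(x)$ induced by $f:\mathbb R\to\mathbb R$ is a Minty kernel exactly when $f$ is an increasing bijection.*

*Proof.* In finite dimensions (W) is automatic, and hemicontinuous monotone maps are continuous. Under (R), for each $\gamma$ the open sets $\{a:\langle M(ta),a\rangle>\gamma\}$ increase with $t$ and cover the unit sphere. By compactness one of them contains it, so $M$ is coercive. Coercivity clearly implies (R), and Theorem 4.1 gives the first assertion.

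For (a), a strictly increasing polynomial $t\mapsto\langle M(ta),a\rangle$ tends to $+\infty$, so (R) holds.

For (b), necessity follows by restricting to multiples of the identity matrix. Conversely, an increasing bijection is continuous, and so is its matrix function. If $x,y$ have orthonormal eigenpairs $(\lambda_i,p_i)$ and $(\mu_j,q_j)$, then

$$\langle f(x)-f(y),x-y\rangle=\sum_{i,j}\big(f(\lambda_i)-f(\mu_j)\big)(\lambda_i-\mu_j)(p_i^Tq_j)^2.$$

The same formula with $f(t)=t$ equals $\|x-y\|^2$, so the sum is positive for $x\ne y$. Finally, $\langle f(tx),x\rangle=\sum_i\lambda_if(t\lambda_i)\to\infty$ for $x\ne0$. □

Thus $x^3$ and $\sinh x$ are Minty kernels on $S^n$, while $\exp x$, $\arctan x$, and the quadratic kernel of [4, Example 3.5] are not.

The next example shows that Theorem 3.5 goes beyond the sufficient conditions of [5–7].

*Example 5.2.* Let $(e_k)$ be the standard basis of $\ell^2$, and let $\Lambda e_k=\lambda_ke_k$, where $0<\lambda_k<1$ and $\lambda_k\to1$. On the Hilbert space $X=\mathbb R\oplus\ell^2$, define

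$$M(s,y)=\big(s-2\|\Lambda y\|,\ y\big).$$

This map is Lipschitz and positively homogeneous. If $x-x'=(\sigma,\eta)\ne0$, then

$$\begin{aligned}
\langle Mx-Mx',x-x'\rangle&\ge\sigma^2-2|\sigma|\,\|\Lambda\eta\|+\|\eta\|^2\\
&=\big(|\sigma|-\|\Lambda\eta\|\big)^2+\|\eta\|^2-\|\Lambda\eta\|^2>0.
\end{aligned} \tag{5.1}$$

So $M$ is strictly monotone, and homogeneity gives (R). The first line of (5.1) also gives (S), because $(\sigma_k,\eta_k)\rightharpoonup0$ implies that $\sigma_k\to0$ and $(\eta_k)$ is bounded. By Theorems 4.1 and 4.2, $M$ is a Minty kernel, and the resolvents of all maximal monotone operators are continuous.

On the other hand, the points $x_k=(1-\lambda_k^2)^{-1/2}(\lambda_k,e_k)$ satisfy $\|x_k\|\to\infty$ and $\langle Mx_k,x_k\rangle=1$. Hence $M$ is not coercive. Its Fitzpatrick function

$$\varphi_M(x,v)=\sup_z\big\{\langle v,z\rangle+\langle Mz,x\rangle-\langle Mz,z\rangle\big\}$$

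is infinite at $x=0$, $v=(1,0)$, as the choice $z=x_k$ shows. Since $v$ belongs to the range of $M$, the Brézis–Haraux condition fails too. By Theorem 4.3, some resolvent is not Lipschitz.

*Example 5.3.* Condition (W) cannot be omitted, and compact skew operators do not suffice in Theorem 3.5(d). On $\ell^2$, let

$$K_0(\xi_1,\xi_2,\xi_3,\xi_4,\dots)=(-\xi_2,\xi_1,-\xi_4,\xi_3,\dots),\qquad Ae_k=k^{-2}e_k.$$

The map $M=K_0+A$ is strictly monotone and satisfies (R). For compact skew $K$, the operator $M+K$ is an injective compact perturbation of the invertible operator $K_0$, so it is onto. However, $x_k=ke_k$ violates (W), and $M-K_0=A$ is not onto.

We close with the fixed point form of Theorem 3.5. A *rigid motion* is a surjective affine isometry.

**Theorem 5.4.** *Let $X$ be a real Hilbert space and $F:X\to X$ a nonexpansive map. If $G\circ F$ has a fixed point for every rigid motion $G$, then it has a fixed point for every nonexpansive $G:X\to X$.*

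*Proof.* By Minty's parametrization [1], nonexpansive maps $G:X\to X$ correspond bijectively to maximal monotone operators $T$ through

$$(x,w)\in T\iff G(x+w)=x-w.$$

Let $M$ correspond to $F$. Writing $z=x+u$ and $Fz=x-u$, we see that $G(Fz)=z$ exactly when $(x,-u)\in T$. Thus $G\circ F$ has a fixed point if and only if $M+T$ has a zero.

The operator $N_{\{p\}}$ corresponds to the rigid motion $z\mapsto2p-z$. The hypothesis therefore gives $D(M)=X$. For bounded skew $K$ and $v\in X$, the operator $K-v$ corresponds to the rigid motion

$$z\mapsto(I-K)(I+K)^{-1}(z+v)+v.$$

Hence $M+K$ is onto. By Theorem 3.5, $M+T$ has a zero for every maximal monotone $T$. □

*Remark 5.5.* When $F$ is the projection onto a closed convex set, translations already suffice as test maps. This is the idea of Sine's proof [19] of Ray's theorem [20]. They do not suffice for general $F$: the map $-I$ has a fixed point after every translation, but not after the rigid motion $z\mapsto v-z$ with $v\ne0$.
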